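# Probability-Based Estimation Within the Known Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a sampler reports the probability of each outcome it draws, the sample confines the probability of any event to a known interval. We determine when an unbiased estimator can always stay inside this interval. If no outcome has probability above $1/k$, with $k\ge20$, this is possible with $n$ draws if and only if $n(1-1/k)^{n-1}\ge1$. The largest such sample size is $k(\log k+\log\log k+o(1))$, whereas the relative frequency can fail as soon as $n>k$.

Our estimator is explicit, serves all events at once, and has an exponentially damped variance bound. Without a bound on the outcome probabilities, staying inside the interval costs a worst-case bias of exact order $1/n$.

## 1 Problem statement

We use the framework of Heitzig [1]. An unknown distribution $p$ on a finite set $\Omega$ generates iid outcomes $\omega_1,\dots,\omega_n$, and we observe them together with $p(\omega_1),\dots,p(\omega_n)$. The target is $\pi=p(A)$ for a known event $A\notin\{\emptyset,\Omega\}$. Write
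$$q=1-p,\qquad O=\{\omega_1,\dots,\omega_n\},\qquad R=1-p(O).$$
The missing mass $R$ is known exactly, so we are certain that
$$p(O\cap A)\le\pi\le p(O\cap A)+R.\tag{1}$$
Call an estimator *coherent* if it almost surely lies in this interval. An estimate outside it is refuted by the data it was computed from.

*Can an estimator be both coherent and unbiased? If so, for which sample sizes?*

The answer depends on how large a single outcome's probability can be. Let $\mathcal P_\delta$ be the class of all $p$ with $\max_\omega p(\omega)\le\delta$.

**Theorem 1.** *Let $k\ge20$ be an integer and $|\Omega|\ge k+2$. An estimator of $\pi$ that is coherent and unbiased for all $p\in\mathcal P_{1/k}$ exists if and only if*
$$n(1-1/k)^{n-1}\ge1.\tag{2}$$

The left side of (2) is the expected number of *singletons*, outcomes drawn exactly once, under the uniform distribution on $k$ points. It is log-concave in $n$ and equals $1$ at $n=1$. So (2) holds up to a largest $n$, and taking logarithms shows that this $n$ is $k(\log k+\log\log k+o(1))$. Up to $O(k)$, this is the time needed to collect each of $k$ coupons twice [2].

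The positive half of Theorem 1 comes from a stronger statement.

**Theorem 2.** *Let $n\ge21$ and $\delta=1-n^{-1/(n-1)}$. From the data one can compute a probability distribution $\hat p$ on $O$ such that, for every $p\in\mathcal P_\delta$,*
$$\hat p(\omega)\ge p(\omega)\quad(\omega\in O),\qquad \mathbb E\hat p=p.$$
*For every event $A$, the estimator $\hat p(A)$ is therefore coherent and unbiased. Its variance is at most $20\bar v$, where*
$$\bar v=\sum_{\omega:\,p(\omega)>0}\frac{p(\omega)^2q(\omega)^{n-1}}{1-q(\omega)^{n-1}}\le\frac1{n-1}.$$

We prove that (2) is necessary for every $k\ge1$. For $k<20$, only the finitely many pairs with $k<n\le20$ that satisfy (2) remain undecided.

## 2 Benchmark: known unbiased estimators

The relative frequency $\hat\pi_0$ gives each observed outcome a weight of at least $1/n$. It is therefore coherent on $\mathcal P_{1/k}$ when $n\le k$. When $n>k$, it violates (1) if exactly one draw falls in $A$ and that draw has probability $1/k$. Its Rao–Blackwellization [3, 4] has the same defect on large spaces, since it equals $\hat\pi_0$ when all draws differ. Raising $\hat\pi_0$ to the lower bound in (1) introduces bias, as noted in [1]. That observation prompts our question.

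The main estimator of [1],
$$\hat\pi_1=\sum_{\omega\in O\cap A}\frac{p(\omega)}{1-q(\omega)^n},$$
is of Horvitz–Thompson type [5]. It respects the lower bound in (1) but not the upper one. For $0<\pi<1$ it overshoots even when $R=0$ and $\pi$ is known. Distinct outcomes have negatively correlated inclusion indicators, since
$$1-p(\omega)-p(\omega')\le q(\omega)q(\omega').\tag{3}$$
So the variance of $\hat\pi_1$ is at most $\sum_{A}p^2q^n/(1-q^n)$. Our $\bar v$ is this bound for the whole space and $n-1$ draws.

If the number of *distinct* outcomes is fixed in advance, the problem is already solved. Raj's estimator based on the last new outcome [6] is unbiased and equals an endpoint of (1). Murthy's average over orders [7], also known as the unordered set estimator [8], is then coherent too. With an iid sampler, however, this design needs an unbounded number of draws.

Hoeffding [9] studied the conflict between unbiasedness and range restrictions for multinomial counts without revealed probabilities. Cohen and Kaplan [10] use partial information to build nonnegative unbiased estimators in another sampling model. We know of no earlier coherent unbiased estimator on $\mathcal P_{1/k}$ for a fixed $n>k$, and of no earlier impossibility result for this problem.

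## 3 Idea 1: move a rare outcome out of the event

Fix $u\in A$, $u'\notin A$ and a distribution $p$ that vanishes at both. Compare
$$p_\varepsilon=(1-\varepsilon)p+\varepsilon1_u,\qquad p'_\varepsilon=(1-\varepsilon)p+\varepsilon1_{u'}.$$
Their values of $\pi$ differ by $\varepsilon$. Couple the two samples by replacing each $u$ with $u'$, and use the same auxiliary randomness if the estimator is randomized.

If $u\notin O$, the two estimates agree. Otherwise, coherence puts both in the interval of length $\varepsilon+R$ that starts at $p_\varepsilon((O\setminus u)\cap A)$. Hence
$$\varepsilon+\operatorname{bias}(p_\varepsilon)-\operatorname{bias}(p'_\varepsilon)\le\mathbb E_{p_\varepsilon}\big[(\varepsilon+R)1_{u\in O}\big].\tag{4}$$
A union bound over the positions of $u$ shows that the right side is at most
$$n\varepsilon\Big[\varepsilon+\sum_{\omega\ne u}p_\varepsilon(\omega)(1-p_\varepsilon(\omega))^{n-1}\Big].$$
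If both biases vanish for all small $\varepsilon$, we divide by $\varepsilon$ and let $\varepsilon\to0$ to obtain
$$n\sum_\omega p(\omega)q(\omega)^{n-1}\ge1.$$
So a sample from $p$ must contain at least one singleton on average. Taking $p$ uniform on $k$ points proves that (2) is necessary.

Conversely, suppose that (2) holds and $k\ge20$. If $n\le k$, use $\hat\pi_0$. Otherwise $n\ge21$, and (2) says that $1/k\le1-n^{-1/(n-1)}$. Thus Theorem 1 follows from Theorem 2.

## 4 Idea 2: share out the missing mass

Throughout Sections 4 and 5, let
$$m=n-1\ge20,\qquad(1-\delta)^m=1/n,\qquad p\in\mathcal P_\delta.$$
Since $\log n/(n-1)$ decreases, $\delta\le1-21^{-1/20}<0.1413$.

Condition on the first draw, $\omega_1=o$, and put $O'=O\setminus o$. Another outcome of probability $z$ is then observed with probability $I(z)=1-(1-z)^m$. Define
$$a(z)=z\Big(\frac{I(\delta)}{I(z)}-1\Big)\ge0,\qquad a_u=a(p(u)),\qquad\bar a=\sum_{u\in O'}a_u.$$
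We would like to give each $u\in O'$ the weight $p(u)+a_u$ and leave the rest to $o$. This fails when $\bar a>R$. The following lemma, proved in Section 5, lets us rescale the $a_u$ without changing their means.

**Lemma 3.** *For each $u\in O'$ one can compute a number $c_u$ from the data such that*
$$c_u\ge0,\qquad c_u\bar a\le R,\qquad\mathbb E[c_u\mid\omega_1=o,\ u\in O']=1.$$

Our estimator is
$$\hat p(u)=p(u)+a_uc_u\quad(u\in O'),\qquad\hat p(o)=p(o)+\ell,\qquad\ell=R-\sum_{u\in O'}a_uc_u.\tag{5}$$
It has total mass one, and it dominates $p$ on $O$ because $c_u\ge0$ and $0\le\ell\le R$.

To see that it is unbiased, note that for $u\ne o$,
$$\mathbb E[\hat p(u)\mid\omega_1=o]=I(\delta)p(u)=(1-1/n)p(u).$$
By normalization, $\mathbb E[\hat p\mid\omega_1=o]=(1-1/n)p+1_o/n$. Averaging over $o$ gives $p$.

**Variance.** We continue to condition on $\omega_1=o$ and write $\|\cdot\|$ for the conditional $L^2$ norm. Passing to the complement of $A$ only changes the sign of the error, so we may assume $o\notin A$. From $1-q^m\le mp$ and $q^{-m}\ge1+mp$ we get
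$$\frac1{n^2}\le\frac1m\sum_\omega p(\omega)q(\omega)^m\le\bar v\le\frac1m.\tag{6}$$

For $B\subseteq\Omega\setminus o$, let $Y_B=\sum_{u\in O\cap B}(p(u)+a_u)$. Its mean is $(1-1/n)p(B)$, and by (3) its variance is at most $\bar v$. So $\|Y_B-p(B)\|^2\le2\bar v$. Taking $B=\Omega\setminus o$ shows that $Z=\bar a-R$ satisfies $\|Z\|^2\le2\bar v$.

Lemma 3 and (5) give
$$\sum_{u\in O'}a_u(c_u-1)_+\le(-Z)_+,\qquad\sum_{u\in O'}a_u(c_u-1)=-Z-\ell.$$
Hence $\sum_{u\in O'}a_u(1-c_u)_+\le Z_++\ell$, and so $|\hat p(A)-Y_A|\le|Z|+\ell$.

Next, $\mathbb E\ell\le1/n$, while $\mathbb ER\le m\bar v$ by (6) and $\operatorname{Var}R\le\bar v$ by (3). Therefore
$$\|\ell\|^2\le\mathbb E[\ell R]\le\mathbb E\ell\,\mathbb ER+\|\ell\|\sqrt{\bar v}\le\bar v+\|\ell\|\sqrt{\bar v},$$
which gives $\|\ell\|\le1.62\sqrt{\bar v}$. Altogether,
$$\|\hat p(A)-\pi\|^2\le(2\sqrt2+1.62)^2\,\bar v\le20\bar v.$$
This proves Theorem 2, given Lemma 3.

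**Toy example.** If $p$ is uniform on $k$ points and $n$ is the largest sample size allowed by (2), then $\bar v\sim1/(kn)$ as $k\to\infty$. The relative frequency has variance $\pi(1-\pi)/n$.

### 4.1 Generalization to mean estimation

For $X:\Omega\to[0,1]$, the estimator $\sum_\omega\hat p(\omega)X(\omega)$ is unbiased for $\mathbb EX$ and lies between $\sum_OpX$ and $\sum_OpX+R$. It equals $\int_0^1\hat p(X>t)\,dt$, so by Minkowski's inequality its variance is also at most $20\bar v$.

## 5 Idea 3: estimate the constant one

Lemma 3 asks for an unbiased estimator of the number $1$ that is small whenever $R$ is small. We obtain it by subtracting a control variate from $1$.

Fix distinct outcomes $o,u$ of positive probability. In this section, $\mathbb P$ and $\mathbb E$ are conditional on $\omega_1=o$ and $u\in O$. Put
$$x=p(u),\qquad y=p(o),\qquad L=1-x-y,\qquad\Omega'=\{v\ne o,u:p(v)>0\}.$$
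For $C\subseteq\Omega'$, let $P(C)=\mathbb P(O\cap\Omega'=C)$ and $R(C)=L-p(C)$.

### 5.1 Inclusion probabilities

Write $\Delta_i(s)=(s+x)^i-s^i$. For $i\ge1$,
$$\frac{\Delta_{i+1}(s)}{\Delta_i(s)}=s+x+\frac{x}{(1+x/s)^i-1}\quad\text{increases in }s>0.\tag{7}$$
An outcome in $\Omega'$ of probability $z\le\delta$ is observed with probability $J(z)=1-Q(z)$, where
$$Q(z)=\Delta_m(1-x-z)/I(x).$$
By (7), $-Q'/Q$ increases in $z$, so $Q$ is log-concave. Define
$$\gamma=J(\delta),\qquad\rho=1/J'(0),\qquad g(z)=\frac z{J(\min(z,\delta))},\qquad b(z)=\gamma g(z)-z,$$
with $g(0)=\rho$. By (3), $\gamma\le I(\delta)=m/n$. We need four facts.

**(i) The function $b$ is nonincreasing, with $b(0)=\gamma\rho$ and $b=0$ on $[\delta,\infty)$.**

Since $1/Q$ is convex and $Q(0)=1$, the function $g(z)-z=z/(1/Q(z)-1)$ is nonincreasing on $(0,\delta]$. Now write $b(z)=\gamma(g(z)-z)-(1-\gamma)z$.

**(ii) We have $b\ge a$ on $(0,\delta]$.**

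It suffices that $J/I$ is nondecreasing. This follows from
$$\frac{I(x)J(z)}{I(z)}=1-\frac{\int_0^z(1-x-t)^{m-1}\,dt}{\int_0^z(1-t)^{m-1}\,dt},$$
because the ratio of the integrands decreases in $t$.

**(iii) We have $(1-\gamma)L\ge a(x)$.**

Use $L\ge1-\delta-x$ and multiply by $I(x)$. It then suffices to show
$$(1-\delta)^n-(1-\delta-x)^n\ge x(1-x)^m.$$
By Jensen's inequality and $\delta\le1/2$, the left side is
$$n\int_0^x(1-\delta-t)^m\,dt\ge nx(1-\delta-x/2)^m\ge n(1-\delta)^m\,x(1-x)^m.$$
The threshold enters here, through $n(1-\delta)^m=1$.

**(iv) Let $F(\lambda)=\lambda/(1-e^{-\lambda})$ and $\alpha=(m-2)/(m-1)$. Then**
$$\frac1\rho\ge m-1,\qquad g(z)\le\rho F(z/\rho)\quad(z\le\delta),\qquad g'(z)\ge\alpha F'(z/\rho)\quad(z\ne\delta).$$

Direct differentiation gives $F'(\lambda)=\varphi(1-e^{-\lambda})$, where
$$\varphi(t)=\sum_{i\ge2}\frac{t^{i-2}}{i(i-1)}.$$
Thus $F$ is convex, $F(0)=1$ and $1/2\le F'\le1$. For $z>\delta$ we have $g'=1/\gamma\ge1$, so assume $z\le\delta$. Log-concavity of $Q$ gives $J(z)\ge1-e^{-z/\rho}$, which is the second claim.

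Let $\langle\cdot\rangle$ denote the average over $t\in[1-x,1]$ with density $mt^{m-1}/I(x)$. Then $Q(z)=\langle X\rangle$ for $X=(1-z/t)^{m-1}$. Hence $J'(0)=(m-1)\langle1/t\rangle\ge m-1$, which is the first claim. By Jensen's inequality,
$$zJ'(z)=(m-1)\langle X^\alpha-X\rangle\le(m-1)(Q^\alpha-Q).$$
Expanding $Q^\alpha=(1-J)^\alpha$ and using $(m-1)(1-\alpha)=1$, we get
$$g'=\frac{J-zJ'}{J^2}\ge(m-1)\sum_{i\ge2}\Big|\binom\alpha i\Big|J^{i-2}\ge\alpha\varphi(J)\ge\alpha F'(z/\rho).$$

### 5.2 A flow between observed sets

For a function $h$ on subsets of $\Omega'$, define
$$\partial h(C)=\sum_{v\in C}p(v)h(C\setminus v)-R(C)h(C).$$
This is the net inflow at $C$ when every set $C$ sends the amount $p(v)h(C)$ to $C\cup v$ for each $v\notin C$. In particular,
$$\sum_C\partial h(C)=0.\tag{8}$$
The total outflow from $C$ depends on the unseen outcomes only through the known number $R(C)$.

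Let $V(C)=\sum_{v\in C}g(p(v))-L$ be the error of the Horvitz–Thompson estimator of $L$. The next lemma represents this error by a nonnegative, bounded flow.

**Lemma 4.** *There is a function $H$, with $H(C)$ determined by $n,x,y$ and $p|_C$, such that*
$$\partial H=VP,\qquad0\le H\le P.$$

*Construction.* Let $s_t(C)$ be the sum of $p(v_1)\cdots p(v_t)$ over all sequences with $\{v_1,\dots,v_t\}=C$. Then $s_0(C)=1_{C=\emptyset}$ and
$$s_{t+1}(C)=p(C)s_t(C)+\sum_{v\in C}p(v)s_t(C\setminus v).\tag{9}$$
Let $N$ count the draws in $\Omega'$, and $M_v$ those in $\Omega'\setminus v$. Let $M_v^*$ have the law of $M_v$ given $v\in O$. Put $L_v=L-p(v)>0$. For $v\in C$ and a bounded random integer $M\ge0$, define
$$\Phi_v(C;M)=\sum_{t\ge0}\mathbb P(M>t)\frac{s_t(C\setminus v)}{L_v^{t+1}}.$$
This is nondecreasing in $M$ for the stochastic order. Set
$$\Xi(C)=\sum_{t\ge0}\mathbb P(N>t)\frac{s_t(C)}{L^{t+1}},\qquad\Xi_v(C)=1_{v\in C}\,\Phi_v(C;M_v^*),$$
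$$H(C)=\sum_{v\in C}p(v)\Xi_v(C)-L\,\Xi(C)+1_{C=\emptyset}.\tag{10}$$
The laws of $N$ and $M_v^*$ depend only on $n,x,y,p(v)$, as required.

*Proof of the identity.* Given $N$, the draws in $\Omega'$ are iid with law $p/L$, so $P(C)=\mathbb E[s_N(C)/L^N]$. By (9),
$$\partial\Xi(C)=\sum_{t\ge0}\mathbb P(N>t)\Big(\frac{s_{t+1}(C)}{L^{t+1}}-\frac{s_t(C)}{L^t}\Big)=P(C)-1_{C=\emptyset}.$$
The same computation on $\Omega'\setminus v$, conditional on $v\in O$, gives
$$\partial\Xi_v(C)=1_{v\in C}\frac{P(C)}{J(p(v))}-1_{C=\{v\}}.$$
Applying $\partial$ to the last term of (10) gives $\sum_vp(v)1_{C=\{v\}}-L1_{C=\emptyset}$. These three formulas combine to $\partial H=VP$.

*Proof of the bounds.* We have $H(\emptyset)=1-\mathbb P(N>0)=P(\emptyset)$. Now let $C\ne\emptyset$ and $\theta_v=L_v/L$. Splitting sequences by their first entry gives
$$\frac{s_{i+1}(C)}{L^{i+1}}=\sum_{v\in C}\frac{p(v)}L\sum_t\mathbb P(\mathrm{Bin}(i,\theta_v)=t)\frac{s_t(C\setminus v)}{L_v^t}.$$
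Sum over $i<j$ and use $\theta\sum_{i<j}\mathbb P(\mathrm{Bin}(i,\theta)=t)=\mathbb P(\mathrm{Bin}(j,\theta)>t)$. This yields
$$\sum_{t=0}^j\frac{s_t(C)}{L^t}=\sum_{v\in C}p(v)\,\Phi_v(C;\mathrm{Bin}(j,\theta_v)).$$
Given $N$, the count $M_v$ is $\mathrm{Bin}(N,\theta_v)$. Let $M_v^-$ be $\mathrm{Bin}((N-1)_+,\theta_v)$ given $N$. Averaging over $j=(N-1)_+$ and over $j=N$, we find
$$L\,\Xi(C)=\sum_{v\in C}p(v)\Phi_v(C;M_v^-),\qquad L\,\Xi(C)+P(C)=\sum_{v\in C}p(v)\Phi_v(C;M_v).$$
So $0\le H\le P$ follows once we show
$$M_v^-\le_{\rm st}M_v^*\le_{\rm st}M_v.$$

For the first inequality, suppose that $v$ first appears at position $i$ among the $N$ draws. Then $M_v$ has the law of $i-1+\mathrm{Bin}(N-i,\theta_v)$, which dominates $\mathrm{Bin}(N-1,\theta_v)$. Moreover, conditioning on $v\in O$ reweights the law of $N$ by the increasing function $1-\theta_v^N$, which makes $N$ stochastically larger.

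For the second inequality, note that given $M_v=t$, the other $m-t$ draws lie in $\{o,u,v\}$ and include $u$. Thus
$$\mathbb P(v\in O\mid M_v=t)=1-\frac{\Delta_{m-t}(y)}{\Delta_{m-t}(y+p(v))}.$$
By (7), this is nonincreasing in $t$. Conditioning on $v\in O$ therefore makes $M_v$ stochastically smaller. ∎

### 5.3 The multiplier

Put
$$T(C)=R(C)+\gamma V(C)=(1-\gamma)L+\sum_{v\in C}b(p(v))>0,$$
$$D(C)=V(C)+g(R(C))=\big[T(C)+b(R(C))\big]/\gamma>0.$$
Here $D(C)$ is the value that $V$ would take if the whole missing mass were added as one further outcome. For the observed set $C=O\cap\Omega'$, define
$$c_u=1-\frac{\partial(H/D)(C)}{P(C)}.\tag{11}$$
This uses only the data. It takes polynomially many arithmetic operations, since $s_t(C)/t!$ is the coefficient of $\xi^t$ in $\prod_{v\in C}(e^{p(v)\xi}-1)$.

**Mean.** If $P(C)=0$, Lemma 4 gives $H(C)=0$ and $\partial H(C)=0$. Since $H\ge0$, all $H(C\setminus v)$ vanish, and so does $\partial(H/D)(C)$. Sets of probability zero thus contribute nothing to (8), and $\mathbb Ec_u=1$.

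**Upper bound.** From now on we omit the argument $C$. By (i), for each $v\in C$,
$$\gamma D(C\setminus v)=T-b(p(v))+b(p(v)+R)\le T\le\gamma D.\tag{12}$$
Since $H\ge0$, it follows that $\partial(H/D)\ge(\gamma/T)\,\partial H=\gamma VP/T$. Hence
$$c_u\le1-\gamma V/T=R/T.$$
By (ii) and (iii), $T\ge a(x)+\sum_{v\in C}a_v=\bar a$. Once we know that $c_u\ge0$, this gives $c_u\bar a\le R$.

### 5.4 Nonnegativity

If $C=\emptyset$, then $c_u\ge1$. Otherwise choose $v\in C$ minimizing $D(C\setminus v)$, and write
$$z=p(v),\qquad G=g(z+R)-g(z),\qquad U=D(C\setminus v)=V+G,\qquad W=D-U=g(R)-G.$$
By (12), $W\ge0$. With $\eta=H/P\in[0,1]$, Lemma 4 gives
$$\sum_{w\in C}p(w)H(C\setminus w)=(V+\eta R)P.$$
Therefore
$$c_u\ge1+\frac{\eta R}D-\frac{V+\eta R}U\ge1+\frac RD-\frac{V+R}U=\frac{GU-(R-G)W}{UD}.\tag{13}$$
If $G\ge R$ we are done, so assume $G<R$. Put $s=z+R\le L$ and $\lambda=s/\rho$. We bound the factors in the numerator of (13) in turn.

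By (iv) and the convexity of $F$,
$$G\ge\alpha R\,\frac{F(\lambda)-1}\lambda,\qquad G\ge\alpha\rho\,\big(F(R/\rho)-1\big).\tag{14}$$
By (i),
$$R-G\le R-\gamma G=b(z)-b(s)\le\rho.$$
If $R\le\delta$, then (iv) and (14) give $g(R)\le\rho+G/\alpha$. If $R>\delta$, then $\gamma W=b(z)\le\gamma\rho$. In both cases,
$$W\le\rho+\frac G{m-2}.$$
So the numerator of (13) is nonnegative provided that
$$\frac GR\Big(\frac U\rho+1-\frac1{m-2}\Big)\ge1.\tag{15}$$

To bound $U$, let $\kappa=(1-\gamma)/\gamma\ge1/m$. By (12),
$$U\ge\kappa L+b(s)/\gamma=\kappa(L-s)+g(s)-s.$$
This is at least $L/m$, and also at least $(L-s)/m+g(s)-s$. By (iv), $g(s)\ge\rho+\alpha\rho(F(\lambda)-1)$.

We now use $m\ge20$, which gives $\alpha\ge18/19$ and
$$\frac L{m\rho}+1-\frac1{m-2}\ge\frac{19}{20}(1-2\delta)+\frac{17}{18}>1.625.$$
Define
$$\tau(\lambda)=\frac{18}{19}\cdot\frac{F(\lambda)-1}\lambda,\qquad\sigma(\lambda)=\Big(1+\frac{18}{19}(F(\lambda)-1)-\frac{21}{20}\lambda\Big)_+.$$
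Then the left side of (15) is at least $\tau(\lambda)(1.625+\sigma(\lambda))$. The function $\tau$ is nondecreasing because $F$ is convex, and $\sigma$ is nonincreasing because $F'\le1$. The values
$$F'(0)=\tfrac12,\qquad F(1)>1.581,\qquad F(1.5)>1.930,\qquad F(2)>2.313$$
give the following lower bounds.

| Range of $\lambda$ | $\tau$ | $\sigma$ | $\tau\cdot(1.625+\sigma)$ |
|---|---|---|---|
| $(0,1]$ | 0.473 | 0.50 | 1.005 |
| $[1,1.5]$ | 0.55 | 0.30 | 1.058 |
| $[1.5,2]$ | 0.58 | 0.14 | 1.023 |
| $[2,\infty)$ | 0.62 | 0 | 1.007 |

So (15) holds and $c_u\ge0$. This proves Lemma 3, and with it Theorems 1 and 2. ∎

## 6 Generalization to arbitrary distributions

Suppose that nothing is known about $p$, that $|\Omega|\ge3$, and that $n\ge2$. Section 3 with $k=1$ shows that every coherent estimator is biased. The unavoidable bias is determined up to a factor that tends to $e$:
$$\frac{n^n-n}{2(n+1)^{n+1}}\le\inf_{\hat\pi\text{ coherent}}\ \sup_p\ |\mathbb E\hat\pi-\pi|\le\frac1{2(n+1)}.$$

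**Lower bound.** Apply (4) with $p$ a point mass. Its right side equals $\varepsilon(1-(1-\varepsilon)^n)+(1-\varepsilon)\varepsilon^n$. The two biases therefore differ by at least $\varepsilon(1-\varepsilon)^n-(1-\varepsilon)\varepsilon^n$. Take $\varepsilon=1/(n+1)$.

**Upper bound.** Following Good's idea [11], let the singletons stand in for the unseen outcomes. Use $\hat\pi=p(O\cap A)+R\theta$, where $\theta$ is the fraction of singletons that lie in $A$, or $1/2$ if there are no singletons. In terms of an additional draw, the bias is
$$\mathbb E\big[1_{\omega_{n+1}\notin O}\,(\theta-1_A(\omega_{n+1}))\big].$$
Condition on the multiset of all $n+1$ draws. Suppose it has $S$ singletons, of which $S_A$ lie in $A$. Each singleton is the last draw with probability $1/(n+1)$. For $S\ge2$, the conditional expectation is
$$\frac1{n+1}\sum_{u\text{ singleton}}\Big(\frac{S_A-1_A(u)}{S-1}-1_A(u)\Big)=0.$$
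It is also zero for $S=0$, and it equals $\pm1/(2(n+1))$ for $S=1$.

## 7 Application: outbreak detection on a chain

For a simulator, a bound on the outcome probabilities can often be read off from the transition rules. Take the infection chain of [1] with ten edges and twenty transmission rounds, and let $A$ be the event that the last node gets infected. Suppose the first node is surely infected and each transmission attempt succeeds with probability $1/2$. Every trajectory then involves at least ten fair coin flips, so $p\in\mathcal P_{1/1024}$.

This bound guarantees coherence of the relative frequency for up to $1024$ runs. The estimator (5) extends the guarantee to $9360$ runs, the largest $n$ satisfying (2). It is unbiased, it never reports less than the total probability of the detected outbreaks already simulated, and it never reports more than one minus that of the undetected ones. By Theorem 1, no estimator that relies only on this bound can offer the same guarantees for $9361$ or more runs.
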